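# Differential network recovery under irrepresentability has the same time exponent as maximum inner product search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a sparse differential network between two classes of $d$-dimensional non-paranormal graphical models can be learned. The path algorithm of Nikahd and Motahari spends time quadratic in $d$ on each knot. We work under their assumptions, and we allow factors polynomial in $\log d$, the sparsity, the norm of the inverse restricted Hessian, the inverse irrepresentability margin and the inverse signal strength.

We prove that recovery is possible in time $d^a$ if and only if the maximum inner product between two lists of $n$ Boolean vectors can be found in time $n^a$, up to factors polynomial in their length and $\log n$. This equivalence is unconditional. Under the moderate-dimension orthogonal vectors hypothesis, it shows that the exponent 2 is optimal, even for naming one affected variable from Gaussian data when the changed edges form a matching.

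We also attain any exponent above $2\omega/3<1.582$, where $\omega$ is the matrix multiplication exponent, in three cases: detecting a change, recovering a network whose sparsity is a sufficiently small multiple of $\log d$, and recovering any network when polynomial dependence on the inverse smallest eigenvalues is also allowed. All algorithms accept multi-source data with at least two observations per source.

## 1. Introduction

When a large system is observed under two conditions, the interactions that differ are often more informative than those that persist. In Gaussian and non-paranormal graphical models, these interactions form the support of the difference $\Delta^*$ of two precision matrices. This difference can be sparse even when both matrices are dense.

Direct estimators of $\Delta^*$ have become steadily cheaper. The constrained estimator of Zhao, Cai and Li [3] handles a matrix with about $d^4$ entries. Yuan et al. [2] introduced the lasso penalized D-trace loss, with iterations of cost $O(d^3)$. Tang et al. [4] reduced this to $O(md^2)$ for $m$ observations. Nikahd and Motahari [1] follow the exact solution path at a cost of $O(cd^2+c^3)$ per knot, where $c$ bounds the active set. They also carry the sign consistency theory of [2] over to heterogeneous non-paranormal data.

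The factor $d^2$ has survived all these improvements. It is not forced by the size of the input, since a logarithmic number of observations suffices when the other parameters are fixed. Indeed, an unusually correlated pair of variables can be found in subquadratic time [10, 11], and this idea has accelerated other sparse estimation problems [12].

Existing lower bounds do not decide whether $d^2$ is needed. Those for differential networks concern sample size and estimation error [5, 6]. Those for computation concern other tasks, such as prediction in sparse regression [7] and optimization on worst-case inputs [8, 9]. We know of no earlier time lower bound for differential network recovery under the assumptions that make the lasso consistent.

In this paper, we identify the best possible exponent of $d$ under the assumptions of [1]. Throughout, the running time may depend polynomially on $\log d$ and on the parameters in those assumptions. There are three contributions.

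The first is a construction. We turn any maximum inner product instance with a unique solution into a pair of Gaussian models. Their differential network is a matching that identifies the solution, and their irrepresentability margin is at least, up to a small error, the relative gap between the two largest inner products. The data can be simulated without knowing the solution.

The second is a converse reduction, which shows that the two problems have exactly the same time exponent. Under the moderate-dimension orthogonal vectors hypothesis, the quadratic dependence in [1] therefore cannot be lowered by any method that succeeds on the whole class.

The third locates the difficulty. The exponent drops unconditionally below 1.582 if one only wants to detect a change, if the sparsity is at most a small multiple of $\log d$ depending on the margin, or if the time and sample size may also depend polynomially on the inverse smallest eigenvalues.

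Section 2 gives the model, the construction and the algorithm. Section 3 states the results on running time, and Section 4 concludes. Proofs are in the appendices.

### 1.1. Notations

We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_{1,\infty}$ is the largest absolute row sum, and $\|\cdot\|_{\rm op}$ is the spectral norm. Sets in subscripts select entries, rows or columns. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. The symbol $\mathrm{poly}$ denotes a fixed polynomial that may differ between occurrences.

## 2. Material and methods

### 2.1. Non-paranormal graphical models

A random vector is non-paranormal with correlation matrix $\Sigma$ if strictly increasing transformations of its coordinates give it the law $N(0,\Sigma)$. Let $\sigma\in\{\pm1\}^d$ be the sign vector of the difference of two independent copies. The law of $\sigma$ does not depend on the transformations. Kendall's tau $\tau_{ij}=\mathbb E\sigma_i\sigma_j$ satisfies $\Sigma_{ij}=\sin(\pi\tau_{ij}/2)$; see [23].

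### 2.2. Problem setting

As in [1], the two classes have positive definite correlation matrices $\Sigma,\Sigma'$ and contain $m,m'$ independent observations. Each class is divided into sources with their own unknown transformations. We assume that every source has at least two observations.

Let $\Delta^*=\Sigma^{-1}-(\Sigma')^{-1}$. Denote its support by $\mathcal A^*\subseteq[d]^2$, its sparsity by $s=|\mathcal A^*|$, and its smallest nonzero absolute entry by $\theta$. The D-trace Hessian $\Gamma^*=(\Sigma\otimes\Sigma'+\Sigma'\otimes\Sigma)/2$ acts on matrices by
$$\Gamma^*[W]=\tfrac12(\Sigma W\Sigma'+\Sigma'W\Sigma).$$
It satisfies
$$L:=\Sigma'-\Sigma=\Sigma\Delta^*\Sigma'=\Gamma^*[\Delta^*].$$

The consistency theorems of [1, 2] are expressed through $s$, $\theta$ and
$$\kappa_\Gamma=\|(\Gamma^*_{\mathcal A^*,\mathcal A^*})^{-1}\|_{1,\infty},\qquad \alpha=1-\max_{e\notin\mathcal A^*}\|\Gamma^*_{e,\mathcal A^*}(\Gamma^*_{\mathcal A^*,\mathcal A^*})^{-1}\|_1 .$$
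Irrepresentability means $\alpha>0$. By duality, $\kappa_\Gamma$ and $1-\alpha$ are the best constants in
$$\|W\|_\infty\le\kappa_\Gamma\|\Gamma^*[W]_{\mathcal A^*}\|_\infty,\qquad \|\Gamma^*[W]_{(\mathcal A^*)^c}\|_\infty\le(1-\alpha)\|\Gamma^*[W]_{\mathcal A^*}\|_\infty, \tag{1}$$
where $W$ ranges over all matrices supported on $\mathcal A^*$.

For integers $d,\Lambda\ge2$, let $\mathcal C(d,\Lambda)$ consist of the pairs with
$$s\le\Lambda,\qquad\kappa_\Gamma\le\Lambda,\qquad\alpha\ge1/\Lambda,\qquad\theta\ge1/\Lambda .$$
We include the pairs with $\Delta^*=0$, for which we set $\alpha=1$.

Algorithms know $\Lambda$ and run on a randomized word RAM with random access to the data. They may compare two observations of one variable, and they may read any entry to $\mathrm{poly}(\Lambda,\log d)$ binary digits.

In the *maximum inner product problem* (Max-IP), the input is $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^D$ with $n\ge2$. The task is to return, with probability at least $2/3$, a pair maximizing $\langle x_i,y_j\rangle$.

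### 2.3. Construction of hard instances

Fix a Max-IP instance and a large power of two $q$. Put $K=q^3$, $h=q^{-2}$ and $\gamma=Dh$. Appendix A gives explicit $K\times K$ matrices $P,Q\succeq0$ and $K\times q$ matrices $F_1,\dots,F_D$ such that
$$PQ=0,\qquad PF_u=QF_u=0,\qquad F_u^\top F_v=1\{u=v\}I_q. \tag{2}$$

Set $A_i=\sum_u x_{iu}F_u$ and $B_j=\sum_u y_{ju}F_u$. Each input vector receives a block of $K$ variables:
$$X_i=P^{1/2}g_i+\sqrt h\,A_iz+\sqrt\nu\,\xi_i,\qquad Y_j=Q^{1/2}g'_j+\sqrt h\,B_jz'+\sqrt\nu\,\xi'_j. \tag{3}$$
All random vectors on the right are standard Gaussian. They are independent, except that $z,z'$ are jointly Gaussian with cross-covariance $-\gamma I$ in the first class and $+\gamma I$ in the second.

When $\nu=0$, (2) gives $X_i^\top Y_j=h\langle x_i,y_j\rangle z^\top z'$. Any pair of blocks with a positive inner product can therefore explain the difference between the classes through a matching. The matrices $P$ and $Q$ are chosen so that the explanation given by the best pair satisfies irrepresentability.

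**Theorem 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that the maximum inner product $M$ is attained only at $(i^*,j^*)$, and let $M'$ be the largest inner product of any other pair. Let $\delta:=D^2/\sqrt q\le1/C_0$ and $0<\nu\le q^{-20}$. Then there are positive definite correlation matrices $\Sigma,\Sigma'$ of dimension $d=2nq^3$ such that:*

*(a) $\Delta^*$ is supported exactly on the matching that joins corresponding coordinates of $X_{i^*}$ and $Y_{j^*}$. Thus $s=2q^3$. Moreover, $\theta\ge1$.*

*(b) $\kappa_\Gamma\le10q^6$ and $\alpha\ge1-M'/M-C_0\delta$.*

*(c) For some positive diagonal matrix $V$, a sample of $m$ observations from each class of (3) is within total variation distance $C_0Dq^{3/2}\sqrt{m\nu}$ of a sample of $m$ observations from each of $N(0,V\Sigma V)$ and $N(0,V\Sigma'V)$.*

The proof is in Appendix A.

### 2.4. Algorithm

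Our upper bounds use weak orthogonal matching pursuit. Irrepresentability is the exact recovery condition of Tropp [17] for this procedure, and Lemma 2.2 adapts his argument to estimated matrices. Let $\hat\Gamma$ be defined like $\Gamma^*$ from estimates $\hat\Sigma,\hat\Sigma'$.

**Algorithm 1.** *Input:* $\Lambda$ and estimates $\hat\Sigma,\hat\Sigma',\hat L$.

1. Set $\mathcal A=\emptyset$ and $t_0=1/(8\Lambda^3)$.
2. Find $\hat W$, supported on $\mathcal A$, with $\hat\Gamma[\hat W]_{\mathcal A}=\hat L_{\mathcal A}$. Let $\hat R=\hat L-\hat\Gamma[\hat W]$.
3. Search for an entry $e$ with $|\hat R_e|\ge(1-\alpha/2)\|\hat R_{\mathcal A^*}\|_\infty-t_0$.
4. If $|\hat R_e|\le t_0$, return $\hat W$. Otherwise add $e$ to $\mathcal A$ and go to Step 2.

A nearly largest entry of $\hat R$ meets the requirement of Step 3, so $\mathcal A^*$ need not be known. No $d\times d$ matrix is written out. In particular, $\hat\Gamma[\hat W]$ is stored as a sum of $2|\mathcal A|$ rank-one matrices.

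**Lemma 2.2.** *Let $(\Sigma,\Sigma')\in\mathcal C(d,\Lambda)$, and let $\hat\Sigma,\hat\Sigma',\hat L$ be within $\Lambda^{-7}/300$ of $\Sigma,\Sigma',L$ in $\|\cdot\|_\infty$. Then Algorithm 1 keeps $\mathcal A\subseteq\mathcal A^*$ and $\|\hat W\|_1\le3\Lambda^2$. It stops after $s+1$ searches with $\operatorname{sign}\hat W=\operatorname{sign}\Delta^*$.*

The proof is in Appendix B.

### 2.5. Covariance matrix estimation

Writing down the Kendall's tau matrix used in [1] already takes quadratic time. We instead sample the power series of the sine function, a device related to Krivine's [19]. This produces an estimate in factored form.

**Lemma 2.3.** *Let $0<\eta<1$. For some $r=O(\eta^{-2}\log d)$ the following holds. If $\min(m,m')\ge12r$, then in time $d\,\mathrm{poly}(r)$ one can compute factorizations*
$$\hat\Sigma=\frac\beta r\sum_{t=1}^r\pm u_tu_t^\top,\qquad \hat\Sigma'=\frac\beta r\sum_{t=1}^r\pm u'_t(u'_t)^\top,$$
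*with $u_t,u_t'\in\{\pm1\}^d$ and $0<\beta<5/2$. With probability at least $1-d^{-3}$, both have entrywise error at most $\eta$.*

The proof is in Appendix C.

## 3. Results

### 3.1. The optimal exponent

**Theorem 3.1.** *For every $a\in[1,2]$, the following statements are equivalent.*

*(i) Max-IP can be solved in time $n^a\,\mathrm{poly}(D,\log n)$.*

*(ii) Some algorithm recovers $\operatorname{sign}\Delta^*$ throughout $\mathcal C(d,\Lambda)$, with probability at least $1-d^{-2}$ and in time $d^a\,\mathrm{poly}(\Lambda,\log d)$, from any multi-source data with $\min(m,m')\ge\mathrm{poly}(\Lambda)\log d$.*

*(iii) For some sample size $m=m'=\mathrm{poly}(d,\Lambda)$, some algorithm running in time $d^a\,\mathrm{poly}(\Lambda,\log d)$ does the following. Given single-source Gaussian data whose correlation matrices lie in $\mathcal C(d,\Lambda)$ and whose differential network is a nonempty matching, it lists at most $d^{a-1}$ variables. With probability at least $2/3$, the list contains an endpoint of a changed edge.*

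The proof is in Appendix D. Statement (i) is trivial for $a=2$, so (ii) holds unconditionally with that exponent.

The *moderate-dimension orthogonal vectors hypothesis* [14] concerns the same input as Max-IP. In its randomized form, it asserts that for no $a<2$ can one decide in time $n^a\,\mathrm{poly}(D)$ whether some $\langle x_i,y_j\rangle$ is zero.

**Corollary 3.2.** *Under this hypothesis, (ii) and (iii) fail for every $a<2$.*

This follows from the identity $\langle(\mathbf 1-x,\,x),(\mathbf 1,\,\mathbf 1-y)\rangle=D-\langle x,y\rangle$, which reduces the orthogonal vectors problem to Max-IP.

**Remark 1.** We do not assume the strong exponential time hypothesis, since subexponential algorithms for satisfiability with fixed clause width have recently been reported; see [16]. We know of no refutation of the hypothesis above. By the reduction of Williams [15], statement (iii) with $a<2$ would decide satisfiability of CNF formulas with $v$ variables and $\ell$ clauses of unrestricted width in time $2^{av/2}\mathrm{poly}(v,\ell)$. Theorem 3.1 itself uses no hypothesis.

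### 3.2. Subquadratic cases

**Theorem 3.3.** *Fix $\epsilon>0$. Suppose that $(\Sigma,\Sigma')\in\mathcal C(d,\Lambda)$ and $\min(m,m')\ge\mathrm{poly}(\Lambda)\log d$. Each task below can be performed with probability at least $1-d^{-2}$ in time $d^{2\omega/3+\epsilon}\,\mathrm{poly}(\Lambda,\log d)$, where both polynomials depend on $\epsilon$.*

*(a) Deciding whether $\Delta^*=0$.*

*(b) Recovering $\operatorname{sign}\Delta^*$, if $\alpha\ge\alpha_0$ for a known $\alpha_0\in[1/\Lambda,1]$ and $s\le\dfrac{\log d}{36\log(9/\alpha_0)}$.*

*(c) Recovering $\operatorname{sign}\Delta^*$, if the smallest eigenvalues of $\Sigma$ and $\Sigma'$ are at least $1/\Lambda$.*

The proof is in Appendix E. The bound $\omega<2.372$ [24] gives $2\omega/3<1.582$. The bound $\omega\le9/4$ announced in [25] would give $3/2$.

**Remark 2.** The models in Theorem 2.1 are nearly singular, which the assumptions of [1, 2] permit. Part (c) shows that a quadratic lower bound must exploit this. Part (a) and Corollary 3.2 show, under the hypothesis, that locating a change is polynomially harder than detecting it.

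## 4. Conclusions

Under the assumptions of [1], and up to polynomial factors in their parameters and $\log d$, recovering a differential network has the same time exponent as Max-IP. Any polynomial saving over $d^2$ on the whole class would give one for Max-IP, and conversely. Savings are available unconditionally for detection, for very sparse changes, and for models with eigenvalues bounded below.

The quadratic lower bound is conditional. The polynomial factors have high degree, so the algorithms establish exponents and are not proposed for practical use. We do not claim that $2\omega/3$ is optimal in Theorem 3.3.

## Appendix A: Proof of Theorem 2.1

All constants in $O(\cdot)$ in this appendix are absolute. We take $C_0$ large, so that $\delta$ is small and $D\le q$.

### The matrices

Index the coordinates of a block by $\mathbb F_q^3$, and identify $[D]$ with a subset of $\mathbb F_q$. Let $\psi(t)=(-1)^{\operatorname{Tr}t}$. The vectors $\chi_f(k)=K^{-1/2}\psi(f\cdot k)$, for $f\in\mathbb F_q^3$, form an orthonormal basis of $\mathbb R^K$.

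For $t\in\mathbb F_q$, let column $t$ of $F_u$ be
$$\psi(ut^7)\,\chi_{(t,\,t^3,\,t^5+u)} .$$
The $qD$ frequencies used here are distinct. Call them *reserved*.

Let $\mathcal H=\{(b,c,bc):b,c\in\mathbb F_q\}$, and define the symmetric matrix $H_{kl}=q^{-1}1\{k+l\in\mathcal H\}$. Its rows have Euclidean norm one. The vector $\chi_f$ is an eigenvector, with eigenvalue
$$\frac1q\sum_{b,c}\psi(f_1b+f_2c+f_3bc)=\sum_{b:\,f_3b=f_2}\psi(f_1b).$$
This equals $\pm1$ if $f_3\ne0$, equals $q$ if $f=0$, and vanishes for the other $q^2-1$ frequencies.

Let $P$ be twice the orthogonal projection onto the span of the unreserved $\chi_f$ with eigenvalue $+1$. Define $Q$ in the same way with eigenvalue $-1$. Then (2) holds. Consequently $A_i^\top B_j=\langle x_i,y_j\rangle I_q$ and $\|A_i\|_{\rm op},\|B_j\|_{\rm op}\le\sqrt D$.

**Lemma A.1.** *Put $T=I-H\circ H$.*

*(a) $\|A_iB_j^\top-h\langle x_i,y_j\rangle I\|_\infty\le6h\delta$.*

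*(b) Every row of $P-(I+H)$ and of $Q-(I-H)$ has Euclidean norm at most $3/\sqrt q$.*

*(c) Let $v\perp\mathbf 1$. The matrix $(I+H)\operatorname{diag}(v)(I-H)$ has diagonal $Tv$, and its other entries are at most $3\|v\|_\infty/q$ in absolute value. Moreover, $Tv\perp\mathbf 1$ and $\|v\|_\infty\le4\|Tv\|_\infty$.*

*Proof.* (a) We have
$$(F_uF_v^\top)_{kl}=\frac{\psi(k_3u+l_3v)}{K}\sum_{t\in\mathbb F_q}\psi\big((k_1+l_1)t+(k_2+l_2)t^3+(k_3+l_3)t^5+(u+v)t^7\big).$$
This equals $h$ if $(k,u)=(l,v)$. Otherwise the polynomial has odd degree at most 7. Weil's bound [20, Theorem 5.38] states that $|\sum_t\psi(p(t))|\le(\deg p-1)\sqrt q$ when $\deg p$ is positive and coprime to $q$. The entry is thus at most $6h/\sqrt q$ in absolute value. Now sum over at most $D^2$ pairs $(u,v)$.

(b) Each row of $\sum_f e_f\chi_f\chi_f^\top$ has squared norm $K^{-1}\sum_fe_f^2$. For either matrix in question, $e_f=0$ at every unreserved frequency with $f_3\neq0$. The squared norm is therefore at most
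$$\frac{4qD+(q^2-1)+(q+1)^2}{q^3}\le\frac7q .$$

(c) The number of ways to write $k$ as an ordered sum of two points of $\mathcal H$ is the number of solutions $(b,c)$ of $bk_2+ck_1+k_1k_2=k_3$. It is $q$ if $(k_1,k_2)\ne0$, is $q^2$ if $k=0$, and is zero otherwise. Hence $(H^2)_{kl}\le1/q$ for $k\ne l$. Expanding the product and using $0\le H_{kl}\le1/q$ proves the first two claims.

The matrix $\Pi=H\circ H$ is symmetric and stochastic, so $Tv\perp\mathbf 1$. By the same count, each row of $\Pi^2$ is at $\ell_1$ distance $2(q-1)/q^3\le1/2$ from the uniform distribution. Thus $\|\Pi^2v\|_\infty\le\|v\|_\infty/2$, and
$$\tfrac12\|v\|_\infty\le\|v-\Pi^2v\|_\infty=\|(I+\Pi)Tv\|_\infty\le2\|Tv\|_\infty. \qquad\square$$

### Parts (a) and (c)

Let $\zeta$ collect the vectors $g_i,g_j',\xi_i,\xi_j'$ and two further vectors $\zeta_1,\zeta_2\in\mathbb R^q$. Let $U_\nu\zeta$ be the vector (3) with $(z,z')=\sqrt{1-\gamma^2}\,(\zeta_1,\zeta_2)$. Then $\|U_\nu-U_0\|_{\rm op}=\sqrt\nu$. The rows of $U_\nu$ belonging to any one pair of blocks $X_i,Y_j$ form a matrix of spectral norm at most 2, and the same holds for $U_0$.

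Let $\Delta_0$ equal $\vartheta I_K$ in the blocks $(X_{i^*},Y_{j^*})$ and $(Y_{j^*},X_{i^*})$, and zero elsewhere, where
$$\vartheta=\frac{2D}{(1-\gamma^2)M}.$$
Uniqueness of the maximizer gives $1\le M\le D$, so $2\le\vartheta\le3D$. Put $\Psi_\nu=\frac12U_\nu^\top\Delta_0U_\nu$. By (2),
$$\zeta^\top\Psi_0\zeta=\vartheta hM(1-\gamma^2)\zeta_1^\top\zeta_2=2\gamma\,\zeta_1^\top\zeta_2 .$$
The class of (3) with cross-covariance $\pm\gamma I$ is therefore the law of $U_\nu\zeta$ for $\zeta\sim N(0,(I\mp\Psi_0)^{-1})$.

The matrix $\Psi_\nu-\Psi_0$ has spectral norm $O(D\sqrt\nu)$ and rank at most $4K$. In particular, $\|\Psi_\nu\|_{\rm op}\le1/2$. Define
$$\Sigma_\pm=U_\nu(I\mp\Psi_\nu)^{-1}U_\nu^\top,\qquad S=U_\nu U_\nu^\top\succeq\nu I.$$
The identity $(S^{-1}\mp\Delta_0/2)U_\nu=S^{-1}U_\nu(I\mp\Psi_\nu)$ gives
$$\Sigma_\pm^{-1}=S^{-1}\mp\Delta_0/2 .$$

The matrix $S$ has no entries between $X$ variables and $Y$ variables. Changing the signs of all $Y$ variables therefore exchanges $\Sigma_+$ and $\Sigma_-$, so they have a common diagonal $V^2$.

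Let $\Sigma_\pm^0=U_0(I\mp\Psi_0)^{-1}U_0^\top$. The norm bounds above give
$$\|\Sigma_\pm-\Sigma^0_\pm\|_\infty=O(D\sqrt\nu). \tag{4}$$
Together with Lemma A.1(b), this shows that the diagonal entries of $V$ are $1+O(\delta)$.

Set $\Sigma=V^{-1}\Sigma_-V^{-1}$ and $\Sigma'=V^{-1}\Sigma_+V^{-1}$. Then $\Delta^*=V\Delta_0V$, which proves (a).

For centered Gaussians whose precision matrices have eigenvalues in $[1/2,3/2]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of those matrices. For $I\mp\Psi_\nu$ and $I\mp\Psi_0$, this is $O(KD^2\nu)$. Additivity over observations, data processing under $U_\nu$, and Pinsker's inequality prove (c).

### Part (b)

Write $\Sigma_\pm^0=E\pm N$. The matrix $E$ consists of the blocks
$$E^X_{ii'}=1\{i=i'\}P+hA_iA_{i'}^\top,\qquad E^Y_{jj'}=1\{j=j'\}Q+hB_jB_{j'}^\top.$$
The matrix $N$ consists of the $(X_i,Y_j)$ blocks $\gamma hA_iB_j^\top$ and their transposes. The Hessian of the pair $\Sigma^0_\pm$ is
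$$\Gamma^0[W]=EWE-NWN.$$

Let $W$ be supported on $\mathcal A^*$, with $\operatorname{diag}(w)$ in block $(X_{i^*},Y_{j^*})$ and $\operatorname{diag}(w')$ in the opposite block. Then $\Gamma^0[W]$ vanishes between two $X$ variables and between two $Y$ variables.

Decompose $w=\bar w\mathbf 1+v$ and $w'=\bar w'\mathbf 1+v'$ with $v,v'\perp\mathbf 1$. Put $\lambda=h^3M^2\le1$ and
$$\phi=\max\big(\|\lambda\bar w\mathbf 1+Tv\|_\infty,\ \|\lambda\bar w'\mathbf 1+Tv'\|_\infty\big).$$
Averaging coordinates gives $\lambda|\bar w|\le\phi$. Hence $\|Tv\|_\infty\le2\phi$, and Lemma A.1(c) gives $\|v\|_\infty\le8\phi$. The same bounds hold for $w'$, so
$$\lambda\|W\|_\infty\le9\phi. \tag{5}$$

We estimate the three contributions to block $(X_i,Y_j)$ of $\Gamma^0[W]$. All errors are entrywise.

*The constant part of $w$.* By (2) and Lemma A.1(a),
$$\bar w\,E^X_{ii^*}E^Y_{j^*j}=\bar w\,h^2MA_iB_j^\top=\lambda\bar w\frac{\langle x_i,y_j\rangle}{M}I+O(\delta\phi).$$

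*The centered part of $w$.* Each row of $E^X_{ii^*}$ is within Euclidean distance $3/\sqrt q+hD=O(\delta)$ of the corresponding row of $1\{i=i^*\}(I+H)$. The same holds for the columns of $E^Y_{j^*j}$ and $1\{j=j^*\}(I-H)$. Rows of $I\pm H$ have norm at most 2. The Cauchy–Schwarz inequality and Lemma A.1(c) give
$$E^X_{ii^*}\operatorname{diag}(v)E^Y_{j^*j}=1\{(i,j)=(i^*,j^*)\}\operatorname{diag}(Tv)+O(\delta\phi).$$

*The term $NWN$.* Its block is $\gamma^2h^2A_iB_{j^*}^\top\operatorname{diag}(w')A_{i^*}B_j^\top$. By (5), its spectral norm is at most $D^4h^4\|W\|_\infty=O(\delta\phi)$.

The blocks $(Y_j,X_i)$ are handled by transposition. We conclude that
$$\|\Gamma^0[W]_{\mathcal A^*}\|_\infty\ge(1-O(\delta))\phi,\qquad \|\Gamma^0[W]_{(\mathcal A^*)^c}\|_\infty\le\Big(\frac{M'}M+O(\delta)\Big)\phi. \tag{6}$$

Let $\Gamma^\nu$ be the Hessian of the pair $\Sigma_\pm$. By (4), (5) and $\nu\le q^{-20}$,
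$$\|\Gamma^\nu[W]-\Gamma^0[W]\|_\infty=O(D\sqrt\nu\,K\|W\|_\infty)=O(Dq^9\sqrt\nu\,\phi)=O(\delta\phi).$$
So (6) also holds for $\Gamma^\nu$.

Finally, $\Gamma^*[VWV]=V^{-1}\Gamma^\nu[W]V^{-1}$, and these rescalings change entries by factors $1+O(\delta)$. Comparing (5) and (6) with (1) yields $\kappa_\Gamma\le10/\lambda\le10q^6$ and $1-\alpha\le M'/M+O(\delta)$. $\square$

## Appendix B: Proof of Lemma 2.2

Put $\eta=\Lambda^{-7}/300$, and assume inductively that $\mathcal A\subseteq\mathcal A^*$. Let $W$ and $R$ be the population versions of $\hat W$ and $\hat R$.

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence $\Gamma^*_{\mathcal A^*,\mathcal A^*}\succeq I/\Lambda$, and the same holds for its principal submatrices. Since $\|L\|_\infty\le2$, we get $\|W\|_F\le2\Lambda^{3/2}$ and $\|W\|_1\le2\Lambda^2$.

We also have $\|\hat\Gamma-\Gamma^*\|_\infty\le3\eta$. Thus $\hat\Gamma_{\mathcal A,\mathcal A}$ has an inverse of spectral norm at most $2\Lambda$, and
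$$\|\hat W-W\|_1\le\sqrt\Lambda\cdot2\Lambda\big(\sqrt\Lambda\,\eta+6\Lambda^{5/2}\eta\big)\le14\Lambda^4\eta .$$
This gives $\|\hat W\|_1\le3\Lambda^2$ and
$$\|\hat R-R\|_\infty\le\eta+3\eta\|W\|_1+2\|\hat W-W\|_1\le35\Lambda^4\eta\le t_0 .$$

Now $R=\Gamma^*[\Delta^*-W]$ and $R_{\mathcal A}=0$. Suppose that $\mathcal A\ne\mathcal A^*$. By (1),
$$\mu:=\|R_{\mathcal A^*}\|_\infty\ge\theta/\kappa_\Gamma\ge\Lambda^{-2},$$
so $t_0\le\alpha\mu/8$. The selected entry satisfies
$$|R_e|\ge(1-\alpha/2)\mu-3t_0>(1-\alpha)\mu\ge0,\qquad |\hat R_e|\ge\mu/2-2t_0>t_0.$$
By (1), $e\in\mathcal A^*\setminus\mathcal A$, and the algorithm adds it.

When $\mathcal A=\mathcal A^*$, we have $W=\Delta^*$ and $R=0$, so the algorithm stops. The signs are correct because $14\Lambda^4\eta<\theta$. $\square$

## Appendix C: Proof of Lemma 2.3

Split each source into disjoint pairs of observations. This gives at least $m/3$ independent copies of the sign vector of Section 2.1.

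Put $\beta=\sinh(\pi/2)$. Draw an odd positive integer $k$ with probability $(\pi/2)^k/(\beta\,k!)$, and let $u$ be the entrywise product of $k$ unused sign vectors. Then
$$\beta\,\mathbb E\big[(-1)^{(k-1)/2}u_iu_j\big]=\sin(\pi\tau_{ij}/2)=\Sigma_{ij}.$$

Average $r$ independent draws, supposing first that the supply of sign vectors is unlimited. By Hoeffding's inequality, the entrywise error exceeds $\eta$ with probability at most $2d^2\exp(-r\eta^2/(2\beta^2))$. Since $\mathbb E2^k=2\cosh(\pi/2)<8$, more than $4r$ sign vectors are needed with probability at most $2^{-r}$.

Treat the second class in the same way, and let $r$ be a large multiple of $\eta^{-2}\log d$. Approximating $\beta$ and the law of $k$ with $O(\log(d/\eta))$ binary digits affects only the constants. $\square$

## Appendix D: Proof of Theorem 3.1

Here and in Appendix E, linear algebra is performed exactly, on rationals with $\mathrm{poly}(\Lambda,\log d)$ digits. Every procedure is halted if it exceeds its time bound.

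**(i) implies (ii).** Apply Lemma 2.3 with $\eta=\Lambda^{-7}/600$, and run Algorithm 1 with $\hat L=\hat\Sigma'-\hat\Sigma$. By Lemma 2.2, it remains to implement Step 3.

The entries of $\hat R$ are inner products between two explicit lists of $d$ vectors. Their lengths and coordinates are bounded by $\mathrm{poly}(\Lambda,\log d)$. Round the coordinates to a grid fine enough to change each inner product by at most $t_0/2$. After scaling, the coordinates are integers in $[-J,J]$ with $J=\mathrm{poly}(\Lambda,\log d)$.

Each such integer is half a sum of $2J$ signs. A product of two of them is therefore a quarter of an inner product of sign vectors of length $4J^2$. Encode $+1$ by $(1,0)$ and $-1$ by $(0,1)$. The resulting Boolean inner products are a fixed increasing affine function of the rounded entries of $\hat R$.

Solving Max-IP for $\hat R$ and for $-\hat R$ thus gives an entry with $|\hat R_e|\ge\|\hat R\|_\infty-t_0$. Repeating each call $O(\log(d\Lambda))$ times and keeping the best answer makes the total failure probability of the searches at most $d^{-3}$. There are at most $\Lambda+1$ searches, and all other work takes time $d\,\mathrm{poly}(\Lambda,\log d)$.

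**(ii) implies (iii).** Recover the support and output one endpoint.

**(iii) implies (i).** We may assume that the maximum $M$ is positive, since otherwise every pair is optimal.

We first make the maximizer unique by random deletion, in the spirit of [21]. Choose $k,l$ uniformly and independently from $[\lceil\log_2n\rceil+1]$. Keep each $x_i$ with probability $2^{-k}$ and each $y_j$ with probability $2^{-l}$. Replace the other vectors by zero.

Suppose that $n_1$ indices $i$ belong to maximizing pairs. For $k=\lceil\log_2n_1\rceil+1$, exactly one of them is kept with probability at least $1/8$. The same argument applies to the partners of that index. With probability $\Omega(1/\log^2n)$, the new instance therefore has a unique maximizing pair, and its value is $M$. In that event $1-M'/M\ge1/D$.

Let $q$ be the least power of two with $C_0D^2/\sqrt q\le1/(2D)$. Put
$$d=2nq^3,\qquad\Lambda=10q^6=\mathrm{poly}(D),\qquad\nu=q^{-20}/m,$$
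where $m$ is the sample size in (iii). By Theorem 2.1, samples from (3) are within total variation distance $0.01$ of Gaussian samples from a pair in $\mathcal C(d,\Lambda)$. The differential network of that pair is the matching between $X_{i^*}$ and $Y_{j^*}$.

Formula (3) involves neither the maximizing pair nor $M$. Each entry depends on $O(K)$ standard Gaussian variables, which we generate when first needed and then store. Each entry, and each difference of two observations of one variable, is Gaussian with variance at least $1/2$. A union bound over these $\mathrm{poly}(d,\Lambda)$ quantities shows that $\mathrm{poly}(\Lambda,\log d)$ digits of precision answer all permitted queries correctly with probability at least $0.99$. Each query therefore costs $\mathrm{poly}(D,\log n)$.

Run the algorithm of (iii) on the simulated data. For each listed variable, compare the vector of its block with every vector of the opposite list. This takes time $O(d^{a-1}nD)$. If the deletion step succeeded, we find a maximizing pair with probability at least $0.6$.

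Repeat the whole procedure $O(\log^2n)$ times and return the best pair seen. The total time is $n^a\,\mathrm{poly}(D,\log n)$. $\square$

## Appendix E: Proof of Theorem 3.3

It suffices to obtain the exponent $2\omega/3+2\epsilon$ when $1/\epsilon$ is an integer. The next lemma is a version of the correlation search of Valiant [10] and Karppa, Kaski and Kohonen [11]. We include a proof because we need it with no bound on the number of large entries.

**Lemma E.1.** *Let $Z=r^{-1}\sum_{t\le r}u_tv_t^\top\in\mathbb R^{d\times d}$ be given in factored form, with $\|u_t\|_\infty\|v_t\|_\infty\le b$ and $b\ge2$. Let $0<\rho\le1$ and $\tau=\rho(\rho/b)^{1/\epsilon}$. With probability at least $1-p_0$, one can either find an entry with $|Z_e|\ge\tau$ or correctly report that $\|Z\|_\infty<\rho$. This takes $d^{2\omega/3+2\epsilon}\,\mathrm{poly}(r,b/\rho,\log(d/p_0))$ arithmetic operations.*

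*Proof.* Put $g=\lceil d^{1/3}\rceil$. Let $p$ be the least positive integer with $(b/\rho)^p\ge(20\sqrt g)^\epsilon$. Then $\tau^p\le\rho^p/(20\sqrt g)$.

The entrywise product of $p$ independently sampled terms $u_tv_t^\top$ has rank at most one and expectation $Z^{\circ p}$. Average $g\ell$ such products, where $\ell=O((b/\rho)^{2p}\log(d/p_0))$. By Hoeffding's inequality, with probability at least $1-p_0/2$ the average $\tilde Z=UV^\top$ is within $\rho^p/(20\sqrt g)$ of $Z^{\circ p}$ entrywise. On this event,
$$|Z_e|<\tau\ \Rightarrow\ \tilde Z_e^2\le\frac{\rho^{2p}}{100g},\qquad |Z_e|\ge\rho\ \Rightarrow\ \tilde Z_e^2\ge0.9\rho^{2p}.$$

Divide $[d]$ into at most $g^2$ groups of size at most $g$. Draw independent uniform signs $\sigma_i,\sigma_j'$. For groups $I,J$, put
$$S_{IJ}=\sum_{i\in I,\,j\in J}\sigma_i\sigma_j'\tilde Z_{ij}^2=\Big\langle\sum_{i\in I}\sigma_iU_{i,:}^\top U_{i,:},\ \sum_{j\in J}\sigma'_jV_{j,:}^\top V_{j,:}\Big\rangle.$$
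Flag the block $I\times J$ if $|S_{IJ}|\ge\rho^{2p}/2$.

If all entries of $Z$ in the block are smaller than $\tau$ in absolute value, Chebyshev's inequality bounds the flagging probability by $1/2500$. If the block contains an entry with $|Z_{ij}|\ge\rho$, the probability is at least $1/4$. Indeed, $\tilde Z_{ij}^2$ is the average of $\sigma_i\sigma_j'S_{IJ}$ over the four values of $(\sigma_i,\sigma'_j)$.

Repeat with $O(\log(d/p_0))$ choices of signs. Scan one block flagged in at least an eighth of the rounds. If there is none, report $\|Z\|_\infty<\rho$. Hoeffding's inequality and a union bound give correctness.

In each round, forming the group matrices takes $O(g^2\ell^2)$ products of $g\times g$ matrices. Computing all their inner products takes $O(\ell^2)$ products of $g^2\times g^2$ matrices. Forming $U$ and $V$ takes $O(dpg\ell)$ operations. Since $\omega\ge2$ and $\ell=O(g^\epsilon(b/\rho)^2\log(d/p_0))$, the time bound follows. $\square$

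### Reduction to rank $s$

Set $\rho=\Lambda^{-7}/600$ and $b=15\Lambda$, and let $\tau$ be as in Lemma E.1. Apply Lemma 2.3 with $\eta=\tau/(600\Lambda^{13})$. The matrix $\tilde L=\hat\Sigma'-\hat\Sigma$ is an average of rank-one matrices with entries bounded by 5. It is within $2\eta$ of $L$, whose rank is at most $s$.

We use the maximal-volume principle of [18]. Maintain index sets $I,J$ of equal size $k$, initially empty, with $\tilde L_{I,J}$ invertible. Put $G=\tilde L_{:,J}(\tilde L_{I,J})^{-1}$. Repeatedly perform the first applicable move:

1. If an entry of $(\tilde L_{I,J})^{-1}$ exceeds $4/\tau$ in absolute value, delete its two indices from $J$ and $I$.
2. If $|G_{ji}|>2$ for some $j\in[d]$ and $i\in I$, replace $i$ by $j$ in $I$.
3. Apply Lemma E.1 to $Z=\tilde L-G\tilde L_{I,:}$. If it returns an entry, add its row to $I$ and its column to $J$. Otherwise stop.

If $k=s+1$, then $L_{I,J}$ is singular, so $\tilde L_{I,J}$ has a singular value at most $2k\eta$. Its inverse then has an entry of size at least $1/(2k^2\eta)>4/\tau$, and Move 1 applies. Move 3 therefore occurs only when $k\le s$ and $\|G\|_\infty\le2$. In that case the rank-one terms of $Z$ have entries bounded by $5(1+2\Lambda)\le b$, as Lemma E.1 requires.

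Each move at least doubles $|\det\tilde L_{I,J}|(2/\tau)^k$. This follows from the cofactor formula, Cramer's rule and the Schur complement formula, respectively. The quantity starts at 1 and never exceeds $(10(\Lambda+1)/\tau)^{\Lambda+1}$, so there are $\mathrm{poly}(\Lambda)$ moves. Choose $p_0$ to make their total failure probability at most $d^{-3}$.

On termination, $|I|\le s$ and $\|G\|_\infty\le2$. With $\hat L=G\tilde L_{I,:}$, we have
$$\|\hat L-L\|_\infty\le2\rho,\qquad\|L-GL_{I,:}\|_\infty\le\rho+2\eta(1+2\Lambda)\le2\rho. \tag{7}$$
In particular, Lemma 2.2 applies to $\hat\Sigma,\hat\Sigma',\hat L$.

### Part (a)

If $\Delta^*=0$, then $I=\emptyset$. Otherwise (1) gives $\|L\|_\infty\ge\Lambda^{-2}>2\rho$, and (7) forces $I\ne\emptyset$.

### Part (b)

The residual in Algorithm 1 now has an explicit factorization $\hat R_{ij}=\langle u_i,v_j\rangle$ in dimension $k\le3s$. We implement Step 3 with power sums, as in the approximation algorithm of Chen [13].

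Let $p$ be the least even integer that is at least $2(\log d)/\alpha_0$. Expand the polynomial $u\mapsto\sum_j\langle u,v_j\rangle^p$ into monomials and evaluate it at every $u_i$. Scan the row with the largest value. This gives an entry of size at least
$$d^{-1/p}\|\hat R\|_\infty\ge(1-\alpha_0/2)\|\hat R\|_\infty .$$
By the binomial theorem, the number of monomials is at most
$$\binom{p+k}{k}\le(1+\alpha_0/8)^p(1+8/\alpha_0)^k\le2d^{1/4}(9/\alpha_0)^{3s}\le2d^{1/3}.$$
Each search thus takes time $d^{4/3}\mathrm{poly}(\Lambda,\log d)$, and $4/3\le2\omega/3$.

### Part (c)

Let $\mathcal V$ be the set of nonzero rows of $\Delta^*$, so $|\mathcal V|\le\Lambda$. It suffices to find a set $\hat{\mathcal V}\supseteq\mathcal V$ of size $\mathrm{poly}(\Lambda)$, because Step 3 can then scan $\hat{\mathcal V}\times\hat{\mathcal V}$. By part (a), we may assume $\mathcal V\neq\emptyset$.

For $u$ supported on $\mathcal V$, the eigenvalue assumption gives
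$$\|u\|_2\le\Lambda^{3/2}\min(\|\Sigma u\|_\infty,\|\Sigma'u\|_\infty). \tag{8}$$
Put $w_j=\Delta^*\Sigma'_{:,j}$. This vector is supported on $\mathcal V$. It satisfies $\Sigma w_j=L_{:,j}$ and $\|w_j\|_1\le\|\Delta^*\|_1\le c:=2\Lambda^2$. By (7), (8) and the symmetry of $L$,
$$\Big\|w_j-\sum_{i\in I}G_{ji}w_i\Big\|_2\le2\Lambda^{3/2}\rho\le\tfrac12\Lambda^{-5/2}.$$
For $v\in\mathcal V$, applying (8) to $\Delta^*_{:,v}$ gives $\max_j|w_j(v)|\ge\Lambda^{-5/2}$. Therefore
$$\max_{i\in I}|w_i(v)|\ge\tfrac14\Lambda^{-7/2}\qquad\text{for every }v\in\mathcal V. \tag{9}$$

For each $i\in I$, we approximate $w_i$ by a Frank–Wolfe iteration [22]. Start from $z_0=0$. Let $z_{t+1}=z_t+o_t$, where $o_t$ is a vertex of the $\ell_1$ ball of radius $c$ minimizing the inner product with $\hat\Sigma z_t-t\tilde L_{:,i}$.

Put $f_t=z_t-tw_i$. The vector $\hat\Sigma z_t-t\tilde L_{:,i}$ is within $2tc\eta$ of $\Sigma f_t$ entrywise. Since $w_i$ lies in the ball,
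$$\langle o_t-w_i,\Sigma f_t\rangle\le4tc^2\eta,\qquad f_{t+1}^\top\Sigma f_{t+1}\le f_t^\top\Sigma f_t+8tc^2\eta+4c^2 .$$
Summing up to $t=\lceil1/\eta\rceil$ gives
$$\|z_t/t-w_i\|_2^2\le4\Lambda c^2(\eta+1/t)\le32\Lambda^5\eta<\Lambda^{-7}/16 .$$

By (9), the union over $i\in I$ of the supports of these vectors $z_t$ contains $\mathcal V$. It has at most $\Lambda\lceil1/\eta\rceil$ elements and is computed in time $d\,\mathrm{poly}(\Lambda,\log d)$. $\square$
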